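\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\def\L{\mathcal{L}}
\def\C{\mathcal{C}}
\def\Z{\mathbb{Z}}
\def\R{\mathbb{R}}
\def\a{\alpha}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\bf Exact Gain Thresholds for Consensus of Linear Agents under Arbitrary Switching among Connected Directed Graphs with Bounded Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work considers $m$ identical stabilizable linear agents with measurable states, coupled through the dynamic compensator of Ong and Canyakmaz. The network is directed and may vary measurably in time, with no dwell time. Its weights are at most $b$, and at almost every instant the edges of weight at least $a$ contain a spanning tree, whose root may change. It is shown that consensus is reached over all such networks if and only if the gain assigned to each eigenvalue $\lambda$ of the agent exceeds $\re(\lambda)/\rho$, where $\rho$ is the smallest eigenvalue of an explicit matrix depending only on $m$, $a$ and $b$. For $a=b=1$, the number $1/\rho$ is within $\ln m$ of $1!+2!+\cdots+(m-1)!$. The exact threshold is also found for strongly connected graphs, where it is of order $\lfloor m/2\rfloor!$ for $a=b=1$. In both classes the worst network is a fixed graph. The proofs also give the exact worst-case rate of first-order consensus and the minimum algebraic connectivity over the two classes.
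\end{abstract}

\noindent\textbf{Keywords:} Consensus, Multi-agent system, Directed switching network, Algebraic connectivity.

\section{Introduction}

When the agents of a multi-agent system (MAS) are exponentially unstable, consensus requires the coupling to overcome their growth, and the basic design question is how large the coupling gain must be. On a fixed graph the answer depends on the smallest real part of a nonzero Laplacian eigenvalue \citep{Tuna08}. For time-varying graphs, \citet{SS09} introduced a dynamic compensator that synchronizes agents without exponentially unstable modes, and \citet{VZ17} treated single-input agents under arbitrary switching among connected undirected graphs. \citet{OC22} added a modal gain matrix to the compensator. They obtained a necessary and sufficient gain condition for switching among connected undirected graphs. For directed graphs, their Theorem 3 states that a sufficiently large gain gives consensus if the graphs are strongly connected, finite in number, and switched with a dwell time. It does not identify the gain that is needed.

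Other results on directed switching networks give sufficient conditions under a dwell time \citep{WU14}, which may be arbitrarily small but is fixed in advance \citep{ZSS17}. For distributed observers with commuting coupling, \citet{KLS26} recently showed that stability is equivalent to the coupling alone decaying faster than each mode grows. They deduce that large gains suffice when strongly connected graphs recur and persist for a minimum time. Conditions of this kind move the question to the decay rate of first-order consensus. The available estimates of this rate \citep{M04,SJ13,MG13} establish exponential convergence but do not identify the worst case. In discrete time, directed networks are known to be exponentially slow in the worst case \citep{OT09}, and tight estimates are available under a spanning tree structure of given depth \citep{AB07}. Jointly connected networks form a different setting, in which results such as that of \citet{CLH26} restrict the instability of the agents. They are not considered here.

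This work determines the gain required by the controller of \citet{OC22}. Suppose that the weights are at most $b$ and that the edges of weight at least $a$ form a strongly connected graph at almost every instant (Theorem \ref{thm:strong}), or merely contain a spanning tree (Theorem \ref{thm:connected}). In each case an explicit number $\rho$ is given such that consensus holds over all these networks if and only if
\[
\gamma^k\rho>\re(\lambda_A^k)\quad\text{for every eigenvalue $\lambda_A^k$ of the agent and its gain $\gamma^k$.}
\]
No dwell time is used, the set of graphs may be infinite, and the agent need not be diagonalizable. The threshold is attained by one fixed graph in each class, so switching does not raise the worst-case gain. This is not true of general families of directed graphs, as Section \ref{sec:num} shows. For a subfamily that omits the extremal graph, the condition remains sufficient but need not be necessary. To the best of our knowledge, the value of $\rho$ has not been determined before, even for fixed graphs. In that case it is the directed counterpart of the fact that the path minimizes algebraic connectivity \citep{F73}.

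Three ingredients come from earlier work. The separation of the agent dynamics from the coupling is that of \citet{SS09} and \citet{OC22}. Weighted sums of sorted states were used as Lyapunov-like functions by \citet{HT13}. The extremal graphs are built from a directed path together with its backward edges, a structure that \citet{ACP16} showed to be extremal for the stationary distribution of a random walk. The new steps are a choice of weights for which the Lyapunov inequality loses nothing, and a maximization over nested intervals of agents, with an exchange argument, that handles a moving root.

Section \ref{sec:pre} defines the two classes of networks. Section \ref{sec:special} develops the estimates for scalar integrators, and Section \ref{sec:controller} transfers them to general linear agents. Section \ref{sec:fixed} constructs the extremal fixed graphs. Sections \ref{sec:strong} and \ref{sec:connected} give the results for switching among strongly connected and connected graphs. Examples and conclusions are in Sections \ref{sec:num} and \ref{sec:con}, and one algebraic lemma is proved in the Appendix.

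Throughout, $\Z^m=\{1,\dots,m\}$, $1_m$ is the vector of ones, $M'$ is the transpose of $M$, and $\|\cdot\|$ is the $2$-norm. A vector $x\in\R^m$ is \emph{sorted} if $x_1\le\cdots\le x_m$. The sorted rearrangement of $x$ is $x^\uparrow$, and $d(x)=\max_i x_i-\min_i x_i$. Empty sums are $0$ and empty products are $1$.

\section{Preliminaries}\label{sec:pre}

Fix $m\ge2$ and $0<a\le b$, and let $\kappa=b/a\ge1$. A graph on the nodes $\Z^m$ is given by weights $\a_{ij}\ge0$ with $\a_{ii}=0$. If $\a_{ij}>0$, there is an edge from $j$ to $i$, and $j$ is an in-neighbor of $i$. The Laplacian is defined by $(\L x)_i=\sum_j\a_{ij}(x_i-x_j)$.

\begin{definition}
A node is a base node if every other node can be reached from it along edges of weight at least $a$. A graph is connected if it has a base node, and strongly connected if all its nodes are base nodes.
\end{definition}

\begin{definition}
$\Omega_c$ is the set of Laplacians of connected graphs with all weights in $[0,b]$, and $\Omega_s\subset\Omega_c$ consists of those that are strongly connected.
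\end{definition}

Any finite family of graphs that have spanning trees, or are strongly connected in the usual sense, lies in the corresponding class when $a$ and $b$ are its smallest and largest positive weights. The symbol $\star$ stands for either $s$ or $c$. Two properties follow from the definitions.
\begin{itemize}
\item[(D1)] If a nonempty set $S\subset\Z^m$ omits some base node, then $\a_{ik}\ge a$ for some $i\in S$ and $k\notin S$.
\item[(D2)] If $\L\in\Omega_\star$ and $\Pi$ is a permutation matrix, then $\Pi\L\Pi'\in\Omega_\star$.
\end{itemize}
A \emph{network in $\Omega_\star$} is a measurable function $\L(\cdot)$ on $[0,\infty)$ with $\L(t)\in\Omega_\star$ for almost all $t$. Solutions of differential equations are locally absolutely continuous and satisfy the equation almost everywhere.

The Perron--Frobenius theorem and the rearrangement inequality are used in the following forms.
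\begin{itemize}
\item[(P1)] An irreducible real matrix with nonpositive off-diagonal entries has a real eigenvalue with positive left and right eigenvectors, and all its other eigenvalues have larger real part. This eigenvalue is called its smallest eigenvalue.
\item[(P2)] If $\omega\in\R^m$ is sorted, then $\omega'x^\uparrow=\max_\Pi\omega'\Pi x$, where $\Pi$ ranges over the permutation matrices.
\end{itemize}

\section{A Special Class of Agents}\label{sec:special}

The main estimates concern scalar integrators,
\begin{align}\label{eqn:scalar}
\dot x(t)=-\gamma\L(t)x(t),\qquad x(t)\in\R^m,\quad\gamma\ge0 .
\end{align}
The aim is to find the largest $\rho$ such that
\begin{align}\label{eqn:rate}
d(x(t))\le\Big(1+\frac ab\Big)e^{-\gamma\rho t}\,d(x(0)),\qquad t\ge0,
\end{align}
for all $\gamma\ge 0$, all solutions of (\ref{eqn:scalar}) and all networks in a given class.

The candidate values are defined first. For $p\ge1$ and $\theta\in\{1,2\}$, put $\theta_j=1$ for $j<p$ and $\theta_p=\theta$. Define $H\in\R^{p\times p}$ by
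\begin{align}\label{eqn:H}
(Hy)_j=\theta_j(y_j-y_{j+1})-\kappa\sum_{k<j}(y_k-y_j),\qquad j\in\Z^p,\quad y_{p+1}:=0 .
\end{align}
Property (P1) applies to $H$. Let $r=r(p,\theta)$ be its smallest eigenvalue, and let $c$ and $v$ be positive vectors with
\[
c'H=rc',\qquad Hv=rv,\qquad c_1+\cdots+c_p=1 .
\]
Write $s_j=c_{j+1}+\cdots+c_p$, so that $s_0=1$ and $s_p=0$. The two rates are
\begin{align}\label{eqn:rho}
\rho_c=a\,r(m-1,1),\qquad
\rho_s=\begin{cases}a\,r\big(\frac{m-1}2,1\big),&m\text{ odd},\\[2pt] a\,r\big(\frac m2,2\big),&m\text{ even}.\end{cases}
\end{align}
The following lemma is proved in the Appendix.

\begin{lemma}\label{lem:weights}
\begin{itemize}
\item[(i)] $r>0$, $c_1\ge\kappa/(1+\kappa)$, and $c_j\ge s_j$ for all $j\in\Z^p$.
\item[(ii)] If $\theta=1$, the ratios $R_j=c_j/c_{j+1}$, $1\le j<p$, are nondecreasing in $j$.
\item[(iii)] The eigenvalue $r$ satisfies
\begin{align}\label{eqn:char}
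\frac1r=\sum_{j=1}^p\frac1{\theta_j}\prod_{k=1}^{j-1}(1+\kappa k-r)
\end{align}
and
\begin{align}\label{eqn:T}
T-\ln p\le\frac1r\le T,\qquad\text{where } T=\sum_{j=1}^p\frac1{\theta_j}\prod_{k=1}^{j-1}(1+\kappa k).
\end{align}
\end{itemize}
\end{lemma}

The Lyapunov functions are built from nested intervals of agents. A \emph{nest} $I$ of length $p$ is a sequence of integer intervals $I_j=[l_j,h_j]$, $j\in\Z^p$, such that
\[
l_1=1,\quad h_1=m,\quad l_p<h_p,\quad l_{j+1}-l_j\in\{0,1\},\quad h_j-h_{j+1}\in\{0,1\}\quad(j<p).
\]
It defines the linear functional
\[
F_I(x)=\sum_{j=1}^pc_j(x_{h_j}-x_{l_j})=\sum_{i=1}^m(\omega_i^+-\omega_i^-)x_i,\qquad
\omega^+_i=\sum_{j:\,h_j=i}c_j,\quad\omega^-_i=\sum_{j:\,l_j=i}c_j .
\]
The coefficients are monotone:
\begin{align}\label{eqn:monotone}
\omega_1^+\le\cdots\le\omega_m^+,\qquad\omega_1^-\ge\cdots\ge\omega_m^- .
\end{align}
Indeed, $\omega_i^+=0$ for $i<h_p$. If $h_p\le i<m$ and $j$ is the last index with $h_j=i+1$, then $\omega^+_{i+1}\ge c_j\ge s_j\ge\omega_i^+$ by Lemma \ref{lem:weights}(i). The argument for $\omega^-$ is symmetric.

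For a sorted $x$ and a nest $I$, define the nonnegative numbers
\begin{gather*}
y_j=x_{h_j}-x_{l_j},\qquad g_j^+=x_{h_j}-x_{h_j-1},\qquad g_j^-=x_{l_j+1}-x_{l_j},\\
E_j=\sum_{k>h_j}(x_k-x_{h_j})+\sum_{k<l_j}(x_{l_j}-x_k).
\end{gather*}
Thus $F_I(x)=c'y$. The numbers $g_j^\pm$ are the two end gaps of the $j$-th interval, and $E_j$ is the total distance to it from the agents outside.

\begin{lemma}\label{lem:dissipation}
Let $x$ be sorted, $I$ be a nest and $\L\in\Omega_c$. Let $\delta^+=1$ if some base node has index less than $h_p$, and let $\delta^-=1$ if some base node has index greater than $l_p$. Otherwise let these numbers be $0$. Then
\begin{align}\label{eqn:dissipation}
F_I(-\L x)\le a\sum_{j=1}^pc_j\big(\kappa E_j-\delta^+g_j^+-\delta^-g_j^-\big).
\end{align}
\end{lemma}
\textbf{Proof:} Separate the in-neighbors of each node into those above it and those below it:
\[
\sum_i\omega_i^+(-\L x)_i=\sum_i\omega_i^+\sum_{k>i}\a_{ik}(x_k-x_i)-N,\qquad N=\sum_i\omega_i^+\sum_{k<i}\a_{ik}(x_i-x_k)\ge0 .
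\]
Since $\a_{ik}\le b$, the first term is at most $b\sum_jc_j\sum_{k>h_j}(x_k-x_{h_j})$. Writing $x_i-x_k$ as a sum of consecutive gaps gives
\[
N=\sum_{\ell=2}^m(x_\ell-x_{\ell-1})\sum_{k<\ell\le i}\omega_i^+\a_{ik}.
\]
Suppose $\delta^+=1$. For each $\ell\ge h_p$, the set $\{\ell,\dots,m\}$ omits a base node. By (D1) and (\ref{eqn:monotone}), the inner sum is then at least $a\omega^+_\ell$. Hence
\[
N\ge a\sum_{\ell\ge h_p}\omega_\ell^+(x_\ell-x_{\ell-1})=a\sum_jc_jg_j^+ .
\]
For either value of $\delta^+$, it follows that
\[
\sum_i\omega_i^+(-\L x)_i\le\sum_jc_j\Big(b\sum_{k>h_j}(x_k-x_{h_j})-a\delta^+g_j^+\Big).
\]
The same argument, applied to $-x$ with the order of the nodes reversed, gives
\[
-\sum_i\omega_i^-(-\L x)_i\le\sum_jc_j\Big(b\sum_{k<l_j}(x_{l_j}-x_k)-a\delta^-g_j^-\Big).
\]
The sum of these two inequalities is (\ref{eqn:dissipation}). $\square$

\medskip
The next lemma turns an inequality for sorted vectors into a decay rate. It allows the order of the agents to change arbitrarily often.

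\begin{lemma}\label{lem:decay}
Let $\C$ be a nonempty set of nests of length $p$. Suppose that
\begin{align}\label{eqn:key}
F_I(-\L x)\le-ar\,F_I(x)
\end{align}
whenever $\L\in\Omega_\star$, $x$ is sorted and $I$ maximizes $F_I(x)$ over $\C$. Then (\ref{eqn:rate}) holds with $\rho=ar$ for every network in $\Omega_\star$.
\end{lemma}
\textbf{Proof:} Let $V(x)=\max_{I\in\C}F_I(x^\uparrow)$. Since $d(x)=y_1\ge y_j\ge0$ for the lengths computed from $x^\uparrow$,
\begin{align}\label{eqn:sandwich}
c_1d(x)\le V(x)\le d(x).
\end{align}
By (\ref{eqn:monotone}) and (P2), $V(x)=\max_{I,\Pi}F_I(\Pi x)$ is a maximum of finitely many linear functionals. Hence $V(x(\cdot))$ is locally absolutely continuous along any solution of (\ref{eqn:scalar}).

For almost every $t>0$, both $x(\cdot)$ and $V(x(\cdot))$ are differentiable at $t$, equation (\ref{eqn:scalar}) holds, and $\L(t)\in\Omega_\star$. At such a time, choose $\Pi$ that sorts $x(t)$ and $I\in\C$ that maximizes $F_I(\Pi x(t))$. The function $\tau\mapsto V(x(\tau))-F_I(\Pi x(\tau))$ is nonnegative and vanishes at $t$, so its derivative at $t$ is zero. By (D2) and (\ref{eqn:key}),
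\[
\frac{d}{dt}V(x(t))=\gamma F_I\big(-(\Pi\L(t)\Pi')\,\Pi x(t)\big)\le-\gamma ar\,V(x(t)).
\]
Thus $V(x(t))\le e^{-\gamma art}V(x(0))$. The result follows from (\ref{eqn:sandwich}) and $1/c_1\le1+a/b$. $\square$

\section{The Controller and the Closed-Loop Structure}\label{sec:controller}

Consider now the agents
\begin{align}\label{eqn:agent}
\dot w_i=Aw_i+Bu_i,\qquad w_i\in\R^n,\quad i\in\Z^m,
\end{align}
under the following assumption.

\smallskip\noindent\textbf{(A1)} The states are measurable, $(A,B)$ is stabilizable, and $K$ is a matrix for which $A+BK$ is Hurwitz.\smallskip

The controller is that of \citet{OC22}:
\begin{align}\label{eqn:controller}
\dot\eta_i=(A+BK)\eta_i+\Phi\sum_j\a_{ij}(t)(\eta_j-\eta_i+w_i-w_j),\qquad u_i=K\eta_i .
\end{align}
Let $Q^{-1}AQ=\mathrm{diag}\{J_1,\dots,J_q\}$ be a complex Jordan form of $A$, where the block $J_k$ has eigenvalue $\lambda_A^k$.

\smallskip\noindent\textbf{(A2)} $\Phi=Q\Gamma Q^{-1}$ is real, where $\Gamma$ is diagonal and equals a constant $\gamma^k\ge0$ on the block of $J_k$, $k\in\Z^q$.\smallskip

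The matrix $\Phi$ is real when conjugate blocks are given conjugate columns of $Q$ and equal gains, and real blocks are given real columns. In particular, every nonnegative multiple of the identity satisfies (A2).

With $z_i=w_i-\eta_i$, the closed loop satisfies
\begin{align}
\dot z_i&=Az_i+\Phi\sum_j\a_{ij}(t)(z_j-z_i),\label{eqn:z}\\
\dot\eta_i&=(A+BK)\eta_i+\Phi\sum_j\a_{ij}(t)(z_i-z_j),\label{eqn:eta}\\
\dot w_i&=(A+BK)w_i-BKz_i,\label{eqn:w}
\end{align}
and any two of these equations describe it completely. Let
\[
e(t)=\max_{i,j}\|w_i(t)-w_j(t)\|+\max_i\|\eta_i(t)\| .
\]
The MAS \emph{reaches consensus} on a network if $w_i(t)-w_j(t)\to0$ for all $i,j$ and all initial states of the agents and compensators. It \emph{reaches uniform exponential consensus over $\Omega_\star$} if there are $M,\mu>0$ such that $e(t)\le Me^{-\mu t}e(0)$ for all $t\ge0$, all initial states and all networks in $\Omega_\star$.

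\begin{lemma}\label{lem:transfer}
Suppose (A1) and (A2) hold, (\ref{eqn:rate}) holds for every network in $\Omega_\star$, and $\gamma^k\rho>\re(\lambda_A^k)$ for all $k\in\Z^q$. Then the MAS reaches uniform exponential consensus over $\Omega_\star$, with any rate
\[
0<\mu<\mu_0:=\min\Big\{\min_k\big(\gamma^k\rho-\re(\lambda_A^k)\big),\ -\max_{\lambda\in\mathrm{spec}(A+BK)}\re(\lambda)\Big\}.
\]
\end{lemma}
\textbf{Proof:} Let $\zeta_i$ be the part of $Q^{-1}z_i$ that belongs to $J_k$. By (\ref{eqn:z}),
\[
\dot\zeta_i=J_k\zeta_i+\gamma^k\sum_j\a_{ij}(t)(\zeta_j-\zeta_i).
\]
Take the real or imaginary part of one coordinate of $e^{-J_kt}\zeta_i(t)$ and stack it over $i$. The resulting vector solves (\ref{eqn:scalar}) with $\gamma=\gamma^k$, and so obeys (\ref{eqn:rate}). Moreover, $\|e^{J_kt}\|$ is at most a polynomial in $t$ times $e^{\re(\lambda_A^k)t}$. Combining the blocks gives
\[
\max_{i,j}\|z_i(t)-z_j(t)\|\le M_1e^{-\mu t}e(0),
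\]
with $M_1$ independent of the network and the initial state. The weights are at most $b$, so the forcing term of (\ref{eqn:eta}) satisfies a bound of the same form. Since $e^{(A+BK)t}$ decays at a rate greater than $\mu$, variation of constants gives such a bound for $\eta_i$. Finally, $w_i-w_j=z_i-z_j+\eta_i-\eta_j$. $\square$

\section{Consensus under a Fixed Graph}\label{sec:fixed}

This section gives a lower bound on the gains by means of two fixed graphs.

In the graph $G_c$, each node $j\le m-1$ has the in-neighbors $1,\dots,j-1$ with weight $b$ and the in-neighbor $j+1$ with weight $a$. Node $m$ has no in-neighbor.

In the graph $G_s$, each node $j\le p=\lfloor m/2\rfloor$ has the same in-neighbors and weights as in $G_c$. The in-neighbors and weights of node $m+1-j$ are obtained from those of node $j$ by the reflection $i\mapsto m+1-i$. If $m$ is odd, the middle node $p+1$ has the in-neighbors $p$ and $p+2$, both with weight $a$.

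Let $\L_c$ and $\L_s$ be the two Laplacians. Node $m$ is a base node of $G_c$, and consecutive nodes of $G_s$ are joined in both directions. Hence $\L_\star\in\Omega_\star$.

\begin{theorem}\label{thm:fixed}
Let $\star\in\{s,c\}$. The number $\rho_\star$ is an eigenvalue of $\L_\star$, with a real eigenvector that is not a multiple of $1_m$. If (A1) and (A2) hold and the MAS (\ref{eqn:agent})--(\ref{eqn:controller}) reaches consensus on the fixed graph $G_\star$, then $\gamma^k\rho_\star>\re(\lambda_A^k)$ for all $k\in\Z^q$.
\end{theorem}
\textbf{Proof:} Let $(p,\theta)$ be the pair that defines $\rho_\star$ in (\ref{eqn:rho}), and let $v$ be the positive right eigenvector of $H$. For $G_c$, put $\varphi=(v_1,\dots,v_{m-1},0)'$. For $G_s$, put $\varphi_j=v_j$ and $\varphi_{m+1-j}=-v_j$ for $j\in\Z^p$, with $\varphi_{p+1}=0$ if $m$ is odd. In all cases $\varphi_p-\varphi_{p+1}=\theta v_p$. By (\ref{eqn:H}),
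\[
(\L_\star\varphi)_j=a(Hv)_j=\rho_\star\varphi_j,\qquad j\in\Z^p .
\]
The reflected rows of $\L_s$ follow by symmetry. At node $m$ of $G_c$, and at the middle node of $G_s$, both sides vanish. Thus $\L_\star\varphi=\rho_\star\varphi$ and $\varphi_p\ne\varphi_{p+1}$.

Suppose now that $\nu=\lambda_A^k-\gamma^k\rho_\star$ has nonnegative real part for some $k$. Let $\bar z$ be the column of $Q$ that is the eigenvector of the block $J_k$, so that $A\bar z=\lambda_A^k\bar z$ and $\Phi\bar z=\gamma^k\bar z$. If $BK\bar z$ were zero, $\lambda_A^k$ would be an eigenvalue of $A+BK$, which is impossible because $\re(\lambda_A^k)\ge\gamma^k\rho_\star\ge0$. Hence
\[
\bar w=(A+BK-\nu I_n)^{-1}BK\bar z
\]
is well defined and nonzero, where $I_n$ is the identity matrix. The functions $z_i=\varphi_ie^{\nu t}\bar z$ and $w_i=\varphi_ie^{\nu t}\bar w$ solve (\ref{eqn:z}) and (\ref{eqn:w}), and $w_p-w_{p+1}$ does not tend to zero. The real or the imaginary part of this solution is a real solution that does not reach consensus. $\square$

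\section{Consensus under Switching among Strongly Connected Graphs}\label{sec:strong}

The necessary condition of Theorem \ref{thm:fixed} is now shown to be sufficient under arbitrary switching in $\Omega_s$. One nest is enough for this class.

\begin{theorem}\label{thm:strong}
Estimate (\ref{eqn:rate}) holds with $\rho=\rho_s$ for every network in $\Omega_s$. Under (A1) and (A2), the following statements about the MAS (\ref{eqn:agent})--(\ref{eqn:controller}) are equivalent.
\begin{itemize}
\item[(i)] $\gamma^k\rho_s>\re(\lambda_A^k)$ for all $k\in\Z^q$.
\item[(ii)] It reaches uniform exponential consensus over $\Omega_s$.
\item[(iii)] It reaches consensus on the fixed graph $G_s$.
\end{itemize}
\end{theorem}
\textbf{Proof:} Take $p=\lfloor m/2\rfloor$, with $\theta=1$ for odd $m$ and $\theta=2$ for even $m$. Let $\C$ consist of the single nest $I_j=[j,m+1-j]$. Let $x$ be sorted and $\L\in\Omega_s$. Every node is a base node, so $\delta^+=\delta^-=1$. Pairing node $k$ with node $m+1-k$ gives
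\[
E_j=\sum_{k<j}(y_k-y_j).
\]
For $j<p$, one has $g_j^++g_j^-=y_j-y_{j+1}$. The last interval has three nodes when $m$ is odd and two when $m$ is even, so $g_p^++g_p^-=\theta y_p$. Lemma \ref{lem:dissipation} and (\ref{eqn:H}) therefore give
\[
F_I(-\L x)\le-a\,c'Hy=-ar\,c'y=-ar\,F_I(x).
\]
By Lemma \ref{lem:decay}, (\ref{eqn:rate}) holds with $\rho=\rho_s$.

Now (i)$\Rightarrow$(ii) follows from Lemma \ref{lem:transfer}, (ii)$\Rightarrow$(iii) from $\L_s\in\Omega_s$, and (iii)$\Rightarrow$(i) from Theorem \ref{thm:fixed}. $\square$

\begin{remark}
Theorem 3 of \citet{OC22} uses a common gain on the exponentially unstable modes and the gain $1$ on the others. Let $a$ and $b$ be the smallest and largest positive weights in its finite family of graphs. Theorem \ref{thm:strong} shows that every common gain above $\max_k\re(\lambda_A^k)/\rho_s$ suffices, without a dwell time. No smaller threshold depending only on $A$, $m$, $a$, $b$ and the dwell time is valid, since the family may contain $G_s$ and the network may stay there.
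\end{remark}

\section{Consensus under Switching among Directed and Connected Graphs}\label{sec:connected}

For $\L\in\Omega_c$, only one of $\delta^+$ and $\delta^-$ is guaranteed to be $1$, and which one may change at any instant. A nest is therefore needed for which either of the two negative terms in (\ref{eqn:dissipation}) is large enough by itself.

In this section $p=m-1$ and $\theta=1$. A \emph{chain} is a nest in which each $I_{j+1}$ is obtained from $I_j$ by deleting exactly one endpoint. The last interval of a chain has two nodes. For a sorted $x$ and a chain, let
\[
g_j=y_j-y_{j+1},\qquad j\in\Z^p,\quad y_{p+1}=0,
\]
be the gap removed at step $j$.

\begin{lemma}\label{lem:exchange}
Let $x$ be sorted, and let $I$ maximize $F_I(x)$ over all chains. Then
\[
\sum_{j=1}^pc_jg_j^+\ge\sum_{j=1}^pc_jg_j\qquad\text{and}\qquad\sum_{j=1}^pc_jg_j^-\ge\sum_{j=1}^pc_jg_j .
\]
\end{lemma}
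\textbf{Proof:} Describe a chain by a word of length $p$ in the letters $\mathsf U$ and $\mathsf L$. The $j$-th letter tells whether the upper or the lower endpoint of $I_j$ is deleted, so that $g_j=g_j^+$ or $g_j=g_j^-$ respectively. Every word describes a chain. The last letter can be chosen freely, because $g_p=g_p^+=g_p^-$. Since $y_j=g_j+\cdots+g_p$,
\[
F_I(x)=\sum_{j=1}^p(1-s_j)g_j=d(x)-\sum_{j=1}^ps_jg_j .
\]
Thus the word of $I$ minimizes $\sum_js_jg_j$.

For the first inequality, take the last letter to be $\mathsf U$. The word then splits into blocks $\mathsf L\cdots\mathsf L\mathsf U$. Consider one block, in positions $i,\dots,\ell$. The upper endpoint is the same for $I_i,\dots,I_\ell$, so $g_j^+=g_\ell$ for $i\le j\le\ell$. It is enough to show that
\begin{align}\label{eqn:block}
\sum_{j=i}^{\ell-1}c_j(g_\ell-g_j)\ge0 .
\end{align}
This is trivial if $i=\ell$, so assume $i<\ell$.

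For $i\le k<\ell$, move the letter $\mathsf U$ from position $\ell$ to position $k$. The gaps removed at steps $k,\dots,\ell$ become $g_\ell,g_k,\dots,g_{\ell-1}$, in that order, and the other gaps are unchanged. The sum $\sum_js_jg_j$ changes by
\[
\Delta_k=(s_k-s_\ell)g_\ell+\sum_{j=k}^{\ell-1}(s_{j+1}-s_j)g_j=\sum_{j=k}^{\ell-1}c_{j+1}(g_\ell-g_j).
\]
By minimality, $\Delta_k\ge0$. Put $\Delta_\ell=0$. Summation by parts gives
\[
\sum_{j=i}^{\ell-1}c_j(g_\ell-g_j)=\sum_{j=i}^{\ell-1}R_j(\Delta_j-\Delta_{j+1})
=R_i\Delta_i+\sum_{j=i+1}^{\ell-1}(R_j-R_{j-1})\Delta_j .
\]
Every term on the right is nonnegative by Lemma \ref{lem:weights}(ii). This proves (\ref{eqn:block}), and summing over the blocks gives the first inequality. The second follows by taking the last letter to be $\mathsf L$ and interchanging the roles of the two letters. $\square$

\begin{theorem}\label{thm:connected}
Estimate (\ref{eqn:rate}) holds with $\rho=\rho_c$ for every network in $\Omega_c$. Under (A1) and (A2), the following statements about the MAS (\ref{eqn:agent})--(\ref{eqn:controller}) are equivalent.
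\begin{itemize}
\item[(i)] $\gamma^k\rho_c>\re(\lambda_A^k)$ for all $k\in\Z^q$.
\item[(ii)] It reaches uniform exponential consensus over $\Omega_c$.
\item[(iii)] It reaches consensus on the fixed graph $G_c$.
\end{itemize}
\end{theorem}
\textbf{Proof:} Let $\C$ be the set of all chains. Let $x$ be sorted, let $I$ maximize $F_I(x)$ over $\C$, and let $\L\in\Omega_c$. A base node exists, and since $l_p<h_p$, its index is less than $h_p$ or greater than $l_p$. Hence $\delta^++\delta^-\ge1$, and Lemma \ref{lem:exchange} gives
\[
\sum_jc_j(\delta^+g_j^++\delta^-g_j^-)\ge\sum_jc_j(y_j-y_{j+1}).
\]
The nodes outside $I_j$ are those deleted at steps $1,\dots,j-1$, one at each step. The node deleted at step $k<j$ is an endpoint of $I_k\supset I_j$, so its contribution to $E_j$ is at most $y_k-y_j$. Thus
\[
E_j\le\sum_{k<j}(y_k-y_j).
\]
Substituting the last two inequalities in (\ref{eqn:dissipation}) and using (\ref{eqn:H}),
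\[
F_I(-\L x)\le-a\,c'Hy=-ar\,F_I(x).
\]
By Lemma \ref{lem:decay}, (\ref{eqn:rate}) holds with $\rho=\rho_c$.

As before, (i)$\Rightarrow$(ii) follows from Lemma \ref{lem:transfer}, (ii)$\Rightarrow$(iii) from $\L_c\in\Omega_c$, and (iii)$\Rightarrow$(i) from Theorem \ref{thm:fixed}. $\square$

\medskip
The two theorems also solve an extremal problem for fixed graphs. Here the algebraic connectivity of a connected directed graph means the smallest real part of a nonzero eigenvalue of its Laplacian.

\begin{corollary}\label{cor:connectivity}
For $\star\in\{s,c\}$, the minimum algebraic connectivity over $\Omega_\star$ is $\rho_\star$, and it is attained by $G_\star$. Estimate (\ref{eqn:rate}) fails over $\Omega_\star$ for every $\rho>\rho_\star$, even with a larger constant factor. If $a=b=1$, then
\[
\sum_{j=1}^{m-1}j!-\ln(m-1)\le\frac1{\rho_c}\le\sum_{j=1}^{m-1}j!\,,
\]
and, as $m\to\infty$,
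\[
\frac1{\rho_s}=(1+o(1))\begin{cases}\big(\frac{m-1}2\big)!\,,&m\text{ odd},\\[2pt]\frac12\big(\frac m2\big)!\,,&m\text{ even}.\end{cases}
\]
\end{corollary}
\textbf{Proof:} Let $\L\in\Omega_\star$ have an eigenvalue $\lambda\ne0$ with eigenvector $\psi$. Then $\psi$ is not a multiple of $1_m$. The real and imaginary parts of $e^{-\lambda t}\psi$ satisfy (\ref{eqn:rate}) with $\gamma=1$ and $\rho=\rho_\star$, so $\re(\lambda)\ge\rho_\star$. The eigenvector $\varphi$ of Theorem \ref{thm:fixed} gives equality for $\L_\star$, and the solution $e^{-\rho_\star t}\varphi$ excludes any larger rate. The remaining claims follow from (\ref{eqn:T}), where the products equal $j!$ when $\kappa=1$. $\square$

\begin{remark}
Condition (i) of Theorem \ref{thm:strong} or \ref{thm:connected} is necessary and sufficient for every subfamily of $\Omega_\star$ that contains $\L_\star$, with or without a minimum dwell time. For $a=b=1$, this includes the family of all unweighted graphs in the class. The upper bound on the weights cannot be dropped. For fixed $a$, (\ref{eqn:T}) shows that $\rho_c\to0$ as $b\to\infty$ when $m\ge3$, and likewise $\rho_s\to0$ when $m\ge4$.
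\end{remark}

\begin{remark}
The size of the gain is not caused by the diagonal structure in (A2). Let $\Phi$ be any real matrix for which $e(t)\to0$ on $G_\star$ from all initial states. Solutions of (\ref{eqn:z}) of the form $z_i=\varphi_iz$ show that $A-\rho_\star\Phi$ is Hurwitz, and hence $\tr\Phi>\tr A/\rho_\star$. If all eigenvalues of $A$ have nonnegative real part, gains satisfying (A2) and (i) come arbitrarily close to this bound.
\end{remark}

\section{Numerical Examples}\label{sec:num}

Table \ref{tab:gain} lists $1/\rho_\star$ for $a=b=1$, computed from (\ref{eqn:char}). This is the critical gain for a mode with real part $1$. The first row gives the corresponding value $1/(2-2\cos(\pi/m))$ for connected undirected graphs with unit weights, which follows from \citet{F73} and Theorem 2 of \citet{OC22}.

\begin{table}[h]
\centering
\begin{tabular}{l|cccccc}
$m$&3&4&5&6&7&8\\\hline
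undirected, connected&1&1.707&2.618&3.732&5.049&6.569\\
directed, strongly connected&1&1.707&2.618&5.365&8.291&20.07\\
directed, connected&2.618&8.291&32.01&151.8&871.6&5911
\end{tabular}
\caption{Critical gain per unit growth rate, for unit weights.}\label{tab:gain}
\end{table}

The second example shows that, for a general family of directed graphs, it is not enough to test each graph separately. Let $m=3$, $a=b=1$, $A=0.6$, $B=1$, $K=-2$ and $\Phi=\gamma$. Let $G_1$ have the weights $\a_{12}=\a_{23}=1$ and $G_2$ the weights $\a_{21}=\a_{13}=1$, all other weights being zero. Both Laplacians have the eigenvalues $0,1,1$, so $\gamma=1$ gives consensus on either fixed graph.

Now keep $\gamma=1$ and let the graphs alternate, each for one unit of time. By (\ref{eqn:z}), the vector $(z_1-z_3,\ z_2-z_3)'$ is multiplied in each period by
\[
e^{-0.8}\begin{bmatrix}1&0\\1&1\end{bmatrix}\begin{bmatrix}1&1\\0&1\end{bmatrix}.
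\]
The spectral radius of this matrix is $e^{-0.8}(3+\sqrt5)/2\approx1.18$, so $e(t)$ is unbounded for some initial states. For $m=3$, one has $\rho_c=(3-\sqrt5)/2$. By Theorem \ref{thm:connected}, every $\gamma>0.6/\rho_c\approx1.571$ gives exponential consensus on this network and on every other network in $\Omega_c$, while every $\gamma\in[0,0.6/\rho_c]$ fails on $G_c$.

\section{Conclusions}\label{sec:con}

For the compensator (\ref{eqn:controller}) with modal gains, necessary and sufficient conditions have been obtained for consensus over all directed networks with given weight bounds that are connected, or strongly connected, at almost every instant. The conditions need no dwell time and reduce to one eigenvalue of an explicit matrix. In each class a fixed graph is the worst network, and the required gain grows factorially with the number of agents. The exact threshold for a prescribed smaller family of directed graphs, such as those of bounded in-degree, is not determined here.

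\section{Appendix}

\textbf{Proof of Lemma \ref{lem:weights}:} Fix $j\in\Z^p$, and let $y$ have its first $j$ entries equal to $1$ and the others equal to $0$. By (\ref{eqn:H}), $(Hy)_k$ equals $0$ for $k<j$, $\theta_j$ for $k=j$, and $-\kappa j$ for $k>j$. The identity $c'Hy=rc'y$ becomes
\begin{align}\label{eqn:recursion}
\theta_jc_j=\kappa js_j+r(1-s_j),\qquad j\in\Z^p .
\end{align}

(i) The case $j=p$ gives $r=\theta c_p>0$. For $j<p$, (\ref{eqn:recursion}) then gives $c_j\ge\kappa js_j$. This also holds for $j=p$, because $s_p=0$. Hence $c_j\ge s_j$ for all $j$, and $c_1\ge\kappa(1-c_1)$.

(ii) When $\theta=1$, (\ref{eqn:recursion}) reads $c_j=r+(\kappa j-r)s_j$ for all $j\in\Z^p$. Subtract two consecutive equations and use $s_j-s_{j+1}=c_{j+1}$:
\[
c_j-c_{j+1}=(\kappa j-r)c_{j+1}-\kappa s_{j+1},\qquad j<p .
\]
Thus $R_j=1+\kappa j-r-\kappa s_{j+1}/c_{j+1}$. By (i), $0\le s_{j+1}/c_{j+1}\le1$, and so
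\[
1+\kappa(j-1)-r\le R_j\le1+\kappa j-r .
\]
The upper bound for $R_j$ is the lower bound for $R_{j+1}$, which proves (ii).

(iii) Since $c_j=s_{j-1}-s_j$ and $s_p=0$, (\ref{eqn:recursion}) can be written in the two forms
\[
s_{j-1}=(1+\kappa j-r)s_j+\frac r{\theta_j}=(1+\kappa j)s_j+\frac{r(1-s_j)}{\theta_j},\qquad j\in\Z^p .
\]
Repeated substitution of the first form into $s_0=1$ gives (\ref{eqn:char}). Let $P_j=\prod_{k=1}^{j-1}(1+\kappa k)$. Multiplying the second form by $P_j$ gives
\begin{align}\label{eqn:telescope}
P_js_{j-1}-P_{j+1}s_j=\frac{rP_j(1-s_j)}{\theta_j}\ge0 .
\end{align}
The sum of (\ref{eqn:telescope}) over $j\in\Z^p$ yields
\[
\frac1r=T-\sum_{j=1}^{p-1}P_js_j .
\]
By (\ref{eqn:telescope}), $P_{j+1}s_j\le P_1s_0=1$. Hence $0\le P_js_j\le1/(1+\kappa j)\le1/(1+j)$. Since $\sum_{j=1}^{p-1}1/(1+j)\le\ln p$, this proves (\ref{eqn:T}). $\square$

\small
\begin{thebibliography}{99}

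\bibitem[Aksoy et~al.(2016)]{ACP16}
S.~Aksoy, F.~Chung, and X.~Peng.
Extreme values of the stationary distribution of random walks on directed graphs.
arXiv:1602.01162, 2016.

\bibitem[Angeli and Bliman(2007)]{AB07}
D.~Angeli and P.-A.~Bliman.
Tight estimates for convergence of some non-stationary consensus algorithms.
arXiv:0706.0630, 2007.

\bibitem[Chen et~al.(2026)]{CLH26}
Y.~Chen, T.~Liu, and J.~Huang.
Leader-following consensus over jointly connected switching networks is achievable for exponentially unstable linear systems.
arXiv:2602.07975, 2026.

\bibitem[Fiedler(1973)]{F73}
M.~Fiedler.
Algebraic connectivity of graphs.
\emph{Czechoslovak Mathematical Journal}, 23(2):298--305, 1973.

\bibitem[Hendrickx and Tsitsiklis(2013)]{HT13}
J.~M.~Hendrickx and J.~N.~Tsitsiklis.
Convergence of type-symmetric and cut-balanced consensus seeking systems.
\emph{IEEE Transactions on Automatic Control}, 58(1):214--218, 2013.

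\bibitem[Koo et~al.(2026)]{KLS26}
S.~Koo, J.~G.~Lee, and H.~Shim.
On stability of a distributed observer over switching networks: The case of commutative coupling.
arXiv:2609.26065, 2026.

\bibitem[Martin and Girard(2013)]{MG13}
S.~Martin and A.~Girard.
Continuous-time consensus under persistent connectivity and slow divergence of reciprocal interaction weights.
\emph{SIAM Journal on Control and Optimization}, 51(3):2568--2584, 2013.

\bibitem[Moreau(2004)]{M04}
L.~Moreau.
Stability of continuous-time distributed consensus algorithms.
In \emph{43rd IEEE Conference on Decision and Control}, pages 3998--4003, 2004.

\bibitem[Olshevsky and Tsitsiklis(2009)]{OT09}
A.~Olshevsky and J.~N.~Tsitsiklis.
Convergence speed in distributed consensus and averaging.
\emph{SIAM Journal on Control and Optimization}, 48(1):33--55, 2009.

\bibitem[Ong and Canyakmaz(2022)]{OC22}
C.~J.~Ong and I.~Canyakmaz.
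Consensus of homogeneous agents with general linear dynamics under switching communication networks.
arXiv:2201.07532, 2022.

\bibitem[Scardovi and Sepulchre(2009)]{SS09}
L.~Scardovi and R.~Sepulchre.
Synchronization in networks of identical linear systems.
\emph{Automatica}, 45(11):2557--2562, 2009.

\bibitem[Shi and Johansson(2013)]{SJ13}
G.~Shi and K.~H.~Johansson.
Robust consensus for continuous-time multiagent dynamics.
\emph{SIAM Journal on Control and Optimization}, 51(5):3673--3691, 2013.

\bibitem[Tuna(2008)]{Tuna08}
S.~E.~Tuna.
LQR-based coupling gain for synchronization of linear systems.
arXiv:0801.3390, 2008.

\bibitem[Valcher and Zorzan(2017)]{VZ17}
M.~E.~Valcher and I.~Zorzan.
On the consensus of homogeneous multi-agent systems with arbitrarily switching topology.
\emph{Automatica}, 84:79--85, 2017.

\bibitem[Wen and Ugrinovskii(2014)]{WU14}
G.~Wen and V.~Ugrinovskii.
Distributed consensus of linear multi-agent systems with switching directed topologies.
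arXiv:1409.5519, 2014.

\bibitem[Zhang et~al.(2017)]{ZSS17}
M.~Zhang, A.~Saberi, and A.~A.~Stoorvogel.
State synchronization of linear and nonlinear agents in time-varying networks.
\emph{International Journal of Robust and Nonlinear Control}, 27, 2017.

\end{thebibliography}

\end{document}
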